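# On the Computational Limits of Robust Planning under Confounders with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data can be protected against unobserved confounding by maximizing its worst-case value. Efficient dynamic programs (DPs) do this when the confounder is redrawn at every step, but the case of a persistent confounder has remained open. We settle its complexity for deterministic policies in tabular Markov decision processes (MDPs) under the marginal sensitivity model. Adapting the risk-assignment perspective of Godbout and Durand (2025), we attach a running risk level to each reward threshold. These levels demand conflicting actions, and we determine how much of the past is needed to arbitrate between them. If every available action is logged with probability at least $\eta$, then for $\varepsilon\le\eta$ an $\varepsilon$-optimal policy for an instance of size $n$ can be computed in time $\mathrm{poly}(n)\exp(O(\eta^{-1}\log^2(1/\varepsilon)))$. The horizon does not appear in the exponent. For small $\varepsilon$, we show that $\Theta(\eta^{-1}\log^2(1/\varepsilon))$ bits of policy memory are necessary and sufficient. The quasi-polynomial dependence on $1/\varepsilon$ is optimal under the Exponential Time Hypothesis, and exact planning is PSPACE-complete.

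## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from trajectories logged by another decision-maker, whose choices often relied on information that was never recorded. For instance, a physician who reserves a treatment for patients who look frail makes that treatment appear harmful. A standard protection is to bound the influence of hidden information on the logged actions and to maximize the worst-case value. The marginal sensitivity model (MSM) of Tan (2006) imposes this bound on the odds of each action. For a single decision, the worst case simply reweights the outcomes on either side of a quantile (Dorn and Guo, 2023).

Sequential problems have mostly been made tractable by restricting the confounder. Namkoong et al. (2020) let it affect one decision. Kallus and Zhou (2020) and Bruns-Smith (2021) study *memoryless* confounders, and the sharp bounds of Alvarez and Ferrando (2026) also concern confounding within a stage. Memorylessness gives a rectangular robust MDP, which Bruns-Smith and Zhou (2023) use for policy optimization while setting the general case aside as difficult.

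Frailty, however, is not redrawn at each visit. Bruns-Smith (2021) found existing bounds to be extremely conservative for persistent confounders. Tan (2025) then derived sharp bounds for a *fixed* treatment sequence, through a convex program with one variable per history. That program grows exponentially with the horizon and does not choose a policy. This leaves a basic question: *can confounding-robust policies be computed efficiently when the confounder has memory?* To our knowledge, neither an approximation scheme polynomial in the horizon nor a hardness result has been published. The hardness of partially observed MDPs (Papadimitriou and Tsitsiklis, 1987) does not answer the question, because here the hidden dynamics are not part of the input.

Our approach comes from risk-averse RL. Chow et al. (2015) proposed optimizing conditional value-at-risk (CVaR) by adding a running risk level to the state, and Hau et al. (2023) showed that this can fail. Godbout and Durand (2025) explained the failure by assigning risk levels to histories and checking the assignment against the selected actions. They also showed that different initial levels can impose incompatible actions. We find the same conflict in confounding-robust planning, and use it to obtain both an algorithm and matching lower bounds.

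**Contributions.** We first express the worst-case value of a policy through one risk assignment per reward threshold. We then show that, however long the episode, only $O(\eta^{-1}\log(1/\varepsilon))$ past steps are needed to weigh these assignments against each other. This gives a DP on an augmented state space (Theorem 1). Conversely, conflicts between assignments can simulate a game against chance exactly (Theorem 2). This yields tight lower bounds on memory and time, and the PSPACE-completeness of exact planning (Theorem 3). The simulation is proved in the main text and the other results in the appendix.

## 2 Confounding-Robust Reinforcement Learning

An *instance* describes the law of the logged data. It consists of a finite acyclic MDP with initial state $s_0$, action sets $\mathcal A(s)$ and transitions $P(s'|s,a)$, together with logging probabilities $b(a|s)$. An episode lasts at most $T$ steps and ends in a terminal state $s$, which pays a reward $y(s)\in[0,1]$. All numbers are rational, and $n$ is the bit length of the instance.

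**Remark 1.** A sum of nonnegative rewards bounded by 1 reduces to a terminal reward with error at most $\varepsilon$. Round each reward down to a multiple of $\varepsilon/T$ and store the running sum in the state. This multiplies the number of states by $O(T/\varepsilon)$.

**Assumptions 1.** The sensitivity parameter $\Lambda>1$ is a fixed rational, on which all constants may depend. The instance has *overlap* $\eta\in(0,1/2]$, meaning that $b(a|s)\ge\eta$ for all $a\in\mathcal A(s)$. States with a single action are allowed. Policies are deterministic.

**Policies.** A history $h$ is a sequence of states and actions that has positive probability in the log and ends in a state, always written $s$. Its one-step extensions are written $has'$. A policy $\pi$ maps nonterminal histories to actions. A *controller* with finite memory set $\mathcal Z$ is a policy that selects its action from $(s,z)$ and updates $z\in\mathcal Z$ from $(s,z,s')$. It uses $\log_2|\mathcal Z|$ bits.

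### 2.1 The sensitivity model

A *table* $W$ lists a potential next state $W(h,a)\in\operatorname{supp}P(\cdot|s,a)$ for each nonterminal history and available action. A *world* is a joint law of $W$ and a logged trajectory such that $S_{t+1}=W(H_t,A_t)$, where $H_t$ is the logged history at time $t$. With $b=b(a|s)$, define

$$l_{s,a}=b+(1-b)/\Lambda,\qquad u_{s,a}=b+(1-b)\Lambda .$$

A world is *admissible* if its logged trajectory has the law given by $(b,P)$ and, almost surely,

$$l_{s,a}\le\frac{b(a|s)}{\Pr(A_t=a\mid H_t=h,W)}\le u_{s,a}. \tag{1}$$

Condition (1) is the MSM: conditioning on $W$ changes the odds of an action by a factor of at most $\Lambda$.

This definition covers confounders with arbitrary memory. Suppose that $A_t$ is independent of $W$ given $H_t$ and a hidden variable $U_t$, and that the odds bound holds given $U_t$. Averaging over $U_t$ gives (1). Conversely, one may take $U_t=W$. We do not impose the faithfulness assumption that Bruns-Smith and Zhou (2023) use to infer memorylessness from a Markovian log.

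**Robust objective.** Let $Y^\pi(h)$ be the reward obtained by running $\pi$ from $h$ through the table $W$. We set

$$V(\pi)=\inf_{\text{admissible worlds}}\mathbb E[Y^\pi(s_0)],\qquad V^\star=\max_\pi V(\pi),$$

and call $\pi$ *$\varepsilon$-optimal* if $V(\pi)\ge V^\star-\varepsilon$.

## 3 An Explicit Mapping from Confounders to Risk Levels

Let $0=y_0<y_1<\dots<y_K=1$ include all terminal rewards, and put $d_j=y_j-y_{j-1}$. Any reward $Y$ on this grid satisfies $1-\mathbb E[Y]=\sum_jd_j\Pr(Y<y_j)$. We track each of these $K$ probabilities separately, using

$$g_{s,a}(p)=\min\{u_{s,a}\,p,\;1-l_{s,a}+l_{s,a}\,p\}.$$

This function is strictly increasing and fixes 0 and 1. It is the identity at single-action states. At all other states, its two branches meet at $\tau=1/(1+\Lambda)<1/2$.

**Definition 1 (Risk assignments).** For a policy $\pi$ and a level $j\in\{1,\dots,K\}$, let $F^\pi_j(h)=\mathbf 1[y(s)<y_j]$ at terminal histories. At other histories, with $a=\pi(h)$, let

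$$F^\pi_j(h)=g_{s,a}\Big(\sum_{s'}P(s'|s,a)F_j^\pi(has')\Big). \tag{2}$$

By induction, $F_j^\pi(h)$ lies in $[0,1]$ and is nondecreasing in $j$.

**Lemma 1 (Simultaneous realizability).** *Every admissible world satisfies $\Pr(Y^\pi(s_0)<y_j)\le F_j^\pi(s_0)$, and a single admissible world attains equality for all $j$. Hence*

$$1-V(\pi)=\sum_jd_jF_j^\pi(s_0).$$

Lemma 1 is a tool rather than our main contribution. For fixed treatment sequences, it is a primal form of the sharp bound of Tan (2025). Its single step is the distribution shift of Dorn and Guo (2023) and Frauen et al. (2023).

## 4 Characterizing and Closing the Planning Gap

Lemma 1 suggests optimizing each level separately. With the same terminal values, define

$$F^\star_j(s)=\min_a g_{s,a}\Big(\sum_{s'}P(s'|s,a)F_j^\star(s')\Big),$$

and let $\mathcal A_j(s)$ be the set of minimizers. This DP reports the value $\bar V=1-\sum_jd_jF_j^\star(s_0)$. The next result is the counterpart of the uniform optimality constraints of Godbout and Durand (2025).

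**Proposition 1 (Action consistency).** *We have $V^\star\le\bar V$. Equality holds if and only if some policy satisfies $\pi(h)\in\bigcap_j\mathcal A_j(s)$ at every nonterminal history it reaches. In particular, planning with rewards in $\{0,1\}$ takes polynomial time.*

For an example of a gap, take $\Lambda=3$ and one decision between two equally likely actions. The first pays $1/2$, and the second pays 0 or 1 with equal probability. Their risk vectors are $(0,1)$ and $(2/3,2/3)$, so $V^\star=1/2$ while $\bar V=2/3$.

Without confounding, such a conflict is resolved by summing the levels with the fixed weights $d_j$. With confounding, the weight of a level is multiplied at every step by $u$ or by $l$, according to the branch of $g$ that it uses. The correct compromise therefore depends on the history.

### Forgetting most of the history

Since the levels are ordered, their branches at one step are described by a single index, which we call a *cut*. Cuts play the role of the quantile variables in Tan's (2025) program. Our main observation is that almost all of them can be forgotten.

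Fix an integer $m\ge1$ and $\delta\in(0,1)$. Let $\hat r_{s,a}$ be $l_{s,a}/u_{s,a}$ rounded down to a multiple of $\delta/\Lambda^2$. Since $l_{s,a}/u_{s,a}\ge\Lambda^{-2}$,

$$(1-\delta)\,l_{s,a}\le u_{s,a}\hat r_{s,a}\le l_{s,a}. \tag{3}$$

**Definition 2 (Truncated risk assignments).** A *cut rule* assigns $q(h)\in\{0,\dots,K\}$ to each nonterminal history, with $q(h)=K$ at single-action states. Level $j$ is *charged* at $h$ if $j>q(h)$. It is *retired* at $h$ if it was charged at least $m$ times before $h$.

Given a policy and a cut rule, set $\tilde F_j(h)=0$ if $j$ is retired. Otherwise, set $\tilde F_j(h)=\mathbf 1[y(s)<y_j]$ at terminal histories, and elsewhere

$$\tilde F_j(h)=\begin{cases}u_{s,a}\,\tilde p_j&\text{if } j\le q(h),\\ 1-l_{s,a}+u_{s,a}\hat r_{s,a}\,\tilde p_j&\text{if } j>q(h),\end{cases}$$

where $a=\pi(h)$ and $\tilde p_j=\sum_{s'}P(s'|s,a)\tilde F_j(has')$.

**Lemma 2 (Truncation).** *Let $\bar l=1-\eta(1-1/\Lambda)$, and fix a policy $\pi$.*

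1. *Some cut rule satisfies $\tilde F_j(s_0)\le F_j^\pi(s_0)$ for all $j$.*
2. *Every cut rule satisfies $\tilde F_j(s_0)\ge(1-\delta)^m(1-\bar l^{\,m})F_j^\pi(s_0)$ for all $j$.*

The absolute error caused by retiring a level can be amplified exponentially on its way back to $s_0$. The *relative* error behaves differently: uncharged steps do not increase it, and each charge contracts it. Part 2 holds for every cut rule, so an optimizer gains little by retiring levels on purpose.

Only the $m$ smallest cuts affect the levels that are not retired. Let the memory $z$ be a list of at most $m$ pairs $(q,\hat r)$. The update $z\oplus(q,\hat r)$ inserts a pair and, if the list is then too long, deletes a pair with the largest cut. Define

$$\alpha_j(z)=\begin{cases}0&\text{if } z \text{ has } m \text{ pairs with } q<j,\\ d_j\prod_{(q,\hat r)\in z:\;q<j}\hat r&\text{otherwise.}\end{cases}$$

Our DP sets $U(s,z)=\sum_j\alpha_j(z)\mathbf 1[y(s)<y_j]$ at terminal states, and elsewhere

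$$U(s,z)=\min_{a,q}\Big\{(1-l_{s,a})\sum_{j>q}\alpha_j(z)+u_{s,a}\sum_{s'}P(s'|s,a)\,U\big(s',z\oplus(q,\hat r_{s,a})\big)\Big\}, \tag{4}$$

with $q=K$ at single-action states.

**Theorem 1 (Planning with bounded memory).** *Under Assumptions 1, for every $\varepsilon\in(0,1/2]$ one can compute an $\varepsilon$-optimal controller, and an estimate of $V^\star$ with error at most $\varepsilon$. The controller uses $O(\kappa)$ bits and the running time is $\mathrm{poly}(n)\,2^{O(\kappa)}$, where*

$$\kappa=\frac1\eta\,\log\frac1\varepsilon\,\log\frac1{\eta\varepsilon}.$$

*Without any lower bound on $\eta$, the same accuracy is attainable in time $\mathrm{poly}(n)(T/\varepsilon)^{O(1/\varepsilon)}$.*

Golowich et al. (2023) also obtain quasi-polynomial planning from a contraction, in observable partially observed MDPs. Their policies keep the most recent observations. Ours keep the smallest cuts, which may be arbitrarily old, and we make no observability assumption.

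## 5 From Conflicting Risk Levels to Computational Hardness

Each cut can take many values, so the $m$ retained cuts can store about $m\log(1/\varepsilon)$ bits. We now construct instances in which this storage is needed. The construction simulates a game against nature (Papadimitriou, 1985) that ends with a random clause check, as in Condon et al. (1997).

**Definition 3 (Consistency game).** The game has $k$ rounds. In round $i$, a symbol $\sigma_i\in[M]$ is either chosen by the player or drawn uniformly by chance, according to a fixed schedule. Chance then draws one of $c$ nonempty *clauses*, which are subsets of $[k]\times[M]$, uniformly at random. The player names a pair $(i,\sigma)$ in that clause and wins if $\sigma_i=\sigma$. All moves are observed, and $\operatorname{val}$ denotes the optimal winning probability.

**Theorem 2 (Exact simulation).** *Given a consistency game and a rational $\eta\in(0,1/2]$, one can construct an instance with overlap $\eta$ and at most two actions per state such that*

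$$V^\star=1-\tau+\gamma\operatorname{val},\qquad \gamma\ge\frac{\eta^2e^{-C\eta k}}{Ck^2M^2}.$$

*Here $C$ depends only on $\Lambda$. The instance and the rational $\gamma$ are computable in time polynomial in $k$, $M$, $c$ and the bit length of $\eta$.*

*Proof.* Let $K=kM+1$ and $y_j=j/K$. Reward distributions on this grid correspond exactly to nondecreasing vectors in $[0,1]^K$, through $F_j=\Pr(Y<y_j)$. Set

$$\beta=\tfrac12\eta\tau(1-2\tau),\qquad\Delta=\beta/K,\qquad B_j=\tau+\big(j-\tfrac{K+1}2\big)\Delta .$$

Call $B+D$ *regular* if $\|D\|_\infty\le\Delta/2$. A regular vector is nondecreasing, and its entries lie in $[\tau-\beta/2,\tau+\beta/2]\subset[0,1/2]$.

Let $x\in(0,1)$ and let $v\in[0,1-x]^K$ be nondecreasing. A *leak* $(x,v)$ is a transition that continues with probability $x$, and otherwise ends the episode with reward distribution $v/(1-x)$. It maps the continuation's risk vector $F$ to $xF+v$. We build four gadgets.

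**Chance.** A single-action state with uniform transitions averages the vectors of its successors. This preserves regularity.

**Choice.** The player selects from a finite set by descending a binary tree. Both actions at each internal state have logging probability $1/2$ and are followed by the leak $(2\tau,0)$. For such an action, $u_{s,a}=1/(2\tau)$. A regular $F$ satisfies $2\tau F_j\le\tau$, so $g_{s,a}(2\tau F_j)=F_j$. The tree thus returns the vector of the selected leaf unchanged.

**Write.** Put $\omega=1-\eta$. Let $l$, $u$ and $g$ correspond to logging probability $\omega$, and let $r=l/u$. For $q\in\{1,\dots,K-1\}$, define $\mu=(B_q+B_{q+1})/2$. Let $\rho^q_j=1$ for $j\le q$ and $\rho_j^q=r$ for $j>q$, and set

$$v^{(1)}_j=\tau-\omega\mu,\qquad v^{(2)}_j=B_j-\omega\tau-\omega^2\rho_j^q(B_j-\mu).$$

The gadget starts at a single-action state with the leak $(\omega/u,v^{(2)})$. It then reaches a state with two actions. The action *quit* has logging probability $\eta$ and ends with reward 0. The action *continue* has logging probability $\omega$ and is followed by the leak $(\omega,v^{(1)})$.

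We check that both leaks are valid. All entries of $v^{(1)}$ and $v^{(2)}$ are within $3\beta/2\le3\eta\tau/4$ of $\eta\tau$. They therefore lie in $[0,\eta]$, and $\eta=1-\omega\le1-\omega/u$. The vector $v^{(1)}$ is constant. The vector $v^{(2)}$ is nondecreasing because $\rho_j^q(B_j-\mu)=\psi(B_j-\mu)$ for the 1-Lipschitz function $\psi(x)=\min\{x,rx\}$.

Suppose that the policy continues and that the continuation vector $B+D$ is regular. The argument of $g$ is then $\tau+\omega(B_j-\mu+D_j)$. This is at most $\tau$ for $j\le q$ and at least $\tau$ for $j>q$. Applying $g$ gives $u\tau+u\omega\rho_j^q(B_j-\mu+D_j)$. After the remaining leak, the whole gadget acts as

$$B_j+D_j\;\longmapsto\;B_j+\omega^2\rho_j^qD_j. \tag{5}$$

The output is again regular.

**Read.** For a pair $(i,\sigma)$, let $q=(i-1)M+\sigma$. A single-action state ends the episode with the regular distribution $B+D$, where

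$$D_q=-\tfrac\Delta2r^{k-i},\qquad D_{q+1}=\tfrac\Delta2r^{k-i},$$

and all other entries of $D$ are zero.

**Assembly.** Round $i$ selects $\sigma_i$ with a chance or choice gadget, and then runs the write gadget for $q_i=(i-1)M+\sigma_i$. All $M$ branches merge into one state, where the next round starts. After round $k$, a chance gadget draws a clause, a choice gadget selects a pair in it, and that pair's read gadget ends the episode.

Quitting gives the all-ones risk vector, and (2) is monotone. Replacing every *quit* by *continue* therefore never lowers the value. Policies that never quit correspond to pure strategies in the game. For such a policy, (5) and backward induction give

$$F_j^\pi(s_0)=B_j+\omega^{2k}\,\mathbb E\big[r^{N_j}D_j\big],\qquad N_j=\#\{i:q_i<j\}.$$

The expectation is over the game's chance moves, and $D$ belongs to the pair named at the end.

Let that pair be $(i,\sigma)$, with index $q$. If $\sigma_i\neq\sigma$, then $N_{q+1}=N_q$, so $\sum_jr^{N_j}D_j=0$. If $\sigma_i=\sigma$, then $N_q=i-1$ and $N_{q+1}=i$, so the sum is $-\frac\Delta2r^{k-1}(1-r)$. The entries of $B$ average to $\tau$. Lemma 1 now gives

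$$V(\pi)=1-\tau+\gamma\Pr(\pi\text{ wins}),\qquad\gamma=\frac{\beta\,\omega^{2k}r^{k-1}(1-r)}{2K^2}. \tag{6}$$

The bound on $\gamma$ follows from $\omega\ge e^{-2\eta}$, $r\ge e^{-(2+\Lambda)\eta}$ and $1-r\ge\eta(1-1/\Lambda)$. ∎

Each write stores $\log_2M$ bits while reducing $\gamma$ by only a factor $e^{-O(\eta)}$. This exchange rate matches Theorem 1. For the time bound we use the Exponential Time Hypothesis (ETH), which excludes $2^{o(N)}$-time algorithms for 3-SAT on $N$ variables (Impagliazzo and Paturi, 2001).

**Theorem 3 (Matching lower bounds).** *The following hold for every fixed $\Lambda>1$, with the lower bounds using at most two actions per state.*

1. ***Memory.*** *There is a constant $C'$ such that, for every rational $\eta\le1/2$ and every $\varepsilon\le\eta^{C'}$, some instance with overlap $\eta$ forces every $\varepsilon$-optimal controller to use $\Omega(\eta^{-1}\log^2(1/\varepsilon))$ bits.*
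2. ***Time.*** *Under ETH, $V^\star$ cannot be estimated within $\varepsilon$ in time $(n/\varepsilon)^{o(\log(1/\varepsilon))}$, even for $\eta=1/2$.*
3. ***Exact planning.*** *Deciding whether $V^\star$ is at least a given rational is PSPACE-complete, even for $\eta=1/2$.*
4. ***Weak overlap.*** *Estimating $V^\star$ within $\varepsilon$ is PSPACE-hard when $\varepsilon$ and $\eta$ may both be inverse polynomial in $n$.*

The closest earlier hardness result that we know is the NP-hardness of rank-dependent utility in decision trees (Jeantet and Spanjaard, 2008), where one distortion is applied to the final reward distribution. Here the distortions are nested, and their form is dictated by the sensitivity model.

## 6 Conclusion

Persistent confounding does not prevent planning in time polynomial in the horizon, at any fixed accuracy. It does create a conflict between risk levels that a policy must resolve using its past. Under constant overlap, the cost of resolving it is $\Theta(\log^2(1/\varepsilon))$ bits of memory and, assuming ETH, a factor $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ in running time.

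**Future Directions.** Two questions lie outside our results.

1. *What is the complexity for randomized policies?* The world built in Lemma 1 targets one action at each history. Against a randomized policy, a confounder must serve several actions at once, and our analysis does not apply.
2. *Can the augmented DP be fitted from samples in large state spaces?* We take the law of the log as given. Equation (4) is an ordinary Bellman recursion, which makes regression-based versions natural to study.

## A Notation

| Symbol | Description |
|---|---|
| $n$, $T$, $K$ | Instance size, horizon, number of levels |
| $b$, $\eta$, $\Lambda$ | Logging probabilities, overlap, sensitivity parameter |
| $g$, $u$, $l$, $\tau$ | One-step distortion, its two slopes, its kink |
| $F_j^\pi$, $\tilde F_j$ | Exact and truncated risk assignments |
| $q$, $m$, $z$ | Cut, number of cuts retained, memory |
| $k$, $M$, $c$ | Rounds, alphabet size and clauses of a game |

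## B Omitted Proofs

We drop the subscripts $s,a$ when they are clear.

### B.1 Results of Section 3

**Lemma 1.** *Proof outline.* Bayes' rule gives the inequality one step at a time. For equality, we build a world backward and reweight each table according to the rank of its reward.

*Proof.* **Inequality.** Fix an admissible world and let $a=\pi(h)$. Write $Q_h$ for the law of $W$ given $H_t=h$, and $Q_{h,a}$ for its law given also $A_t=a$. Bayes' rule and (1) give $lQ_{h,a}\le Q_h\le uQ_{h,a}$. Apply the upper bound to an event $E$ and the lower bound to its complement. This gives $Q_h(E)\le g(Q_{h,a}(E))$.

Moreover, $Q_{h,a}=\sum_{s'}P(s'|s,a)Q_{has'}$, and $Y^\pi(h)=Y^\pi(has')$ almost surely under $Q_{has'}$. Since $g$ is increasing, backward induction yields $Q_h(Y^\pi(h)<y_j)\le F^\pi_j(h)$.

**Equality.** For each $h$, we construct an admissible world started at $h$ in which $\Pr(Y^\pi(h)<y_j)=F_j^\pi(h)$ for all $j$. Terminal histories are immediate.

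Suppose that these worlds exist for all extensions $has'$. Let $Q^\circ$ be the law of a table whose entries $W(h,a)\sim P(\cdot|s,a)$ and whose subtables are all independent, each subtable having its law in the corresponding world. Write $a^*=\pi(h)$, $b^*=b(a^*|s)$, $g=g_{s,a^*}$ and $Y=Y^\pi(h)$. Then

$$Q^\circ(Y<y_j)=\sum_{s'}P(s'|s,a^*)F_j^\pi(ha^*s').$$

On each event $\{Y=y\}$ of positive probability, define

$$\xi=\frac{g(Q^\circ(Y\le y))-g(Q^\circ(Y<y))}{Q^\circ(Y=y)}\in[l_{s,a^*},u_{s,a^*}].$$

By telescoping, $\xi Q^\circ$ is a probability law that gives $\{Y<y_j\}$ probability $F_j^\pi(h)$. If $b^*<1$, put $\lambda=(\xi-b^*)/(1-b^*)$. This variable lies in $[1/\Lambda,\Lambda]$ and has mean one under $Q^\circ$. If $b^*=1$, then $\xi=1$ and $\lambda$ is not needed.

Now draw $A\sim b(\cdot|s)$. Draw $W$ from $Q^\circ$ if $A=a^*$, and from $\lambda Q^\circ$ otherwise. Move to $S'=W(h,A)$, and generate the rest of the log from the world at $hAS'$, conditionally on its subtable. The marginal law of $W$ is $\xi Q^\circ$, as required.

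It remains to verify admissibility. The variable $\lambda$ depends only on the part of the table under $a^*$. Given any action $A=a$, the part under $a$ therefore has its $Q^\circ$ law, so the log has the correct law. Condition (1) at later histories is inherited from the smaller worlds.

At $h$, the ratio in (1) equals $\xi$ for the action $a^*$. For $a\ne a^*$, it equals $\xi/\lambda=1+b^*(1/\lambda-1)$. This lies in $[l_{s,a},u_{s,a}]$ because $b^*\le1-b(a|s)$. ∎

### B.2 Results of Section 4

**Proposition 1.** *Proof outline.* Strict monotonicity carries any local suboptimality back to $s_0$.

*Proof.* Backward induction gives $F_j^\pi(h)\ge F^\star_j(s)$. Since $g$ is strictly increasing, equality holds exactly when $\pi(h)\in\mathcal A_j(s)$ and equality holds at every successor under $\pi(h)$. All $d_j$ are positive, so $V(\pi)=\bar V$ exactly when the stated constraints hold. For binary rewards $K=1$, and any policy greedy for $F_1^\star$ satisfies them. ∎

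**Lemma 2.** *Proof outline.* For Part 1, we cut where the exact assignment changes branch. For Part 2, we bound the relative error in terms of the number of charges left.

*Proof.* Write $p_j=\sum_{s'}P(s'|s,a)F_j^\pi(has')$, where $a=\pi(h)$.

**Part 1.** At states with several actions, take $q(h)=\#\{j:p_j\le\tau\}$. Since $p_j$ is nondecreasing in $j$, we have $g(p_j)=up_j$ for $j\le q(h)$ and $g(p_j)=1-l+lp_j$ otherwise. The same holds at single-action states, where $q(h)=K$ and $u=1$. Backward induction and (3) give $\tilde F_j(h)\le F_j^\pi(h)$.

**Part 2.** Let $\theta_i=(1-\delta)^i(1-\bar l^{\,i})$. We prove by backward induction that $\tilde F_j(h)\ge\theta_iF_j^\pi(h)$ whenever level $j$ has $i$ charges left before retirement. This holds at retired levels because $\theta_0=0$, and at other terminal histories because $\theta_i\le1$.

Let $h$ be nonterminal and $i\ge1$. If $j$ is not charged at $h$, then

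$$\tilde F_j(h)=u\tilde p_j\ge\theta_i\,up_j\ge\theta_i\,g(p_j).$$

If $j$ is charged, the state has at least two actions. Overlap gives $1-b(a|s)\ge\eta$, and hence $l\le\bar l$. Put $x=1-l+lp_j$. Then $x\ge g(p_j)$, and $x\ge p_j$ because $p_j\le1$. By (3) and the induction hypothesis,

$$
\begin{aligned}
\tilde F_j(h)&\ge1-l+(1-\delta)\,l\,\theta_{i-1}p_j\\
&\ge(1-\delta)^i\big(x-\bar l^{\,i-1}l\,p_j\big)\\
&\ge(1-\delta)^i(1-\bar l^{\,i})\,x\;\ge\;\theta_i\,g(p_j).
\end{aligned}
$$

At $s_0$ we have $i=m$, which proves the claim. ∎

**Theorem 1.** *Proof outline.* Equation (4) minimizes the truncated objective exactly. Lemma 2 transfers the guarantee to the true objective.

*Proof.* Assume without loss of generality that $1/\varepsilon$ is an integer. Round rewards down to multiples of $1/K$, with $K=2/\varepsilon$. The admissible worlds do not depend on the rewards, so each policy's value decreases by at most $\varepsilon/2$. Let $L(\pi)=1-V(\pi)$ in the rounded instance, and let $L^\star$ be its minimum.

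Take the least $m$ with $\bar l^{\,m}\le\varepsilon/4$, and set $\delta=\varepsilon/(4m)$. Then $m=O(\eta^{-1}\log(1/\varepsilon))$ and $(1-\delta)^m(1-\bar l^{\,m})\ge1-\varepsilon/2$.

**Exactness of the DP.** Fix a policy and a cut rule, and let $z(h)$ be the memory at $h$. It holds the $m$ smallest past cuts, or all of them if there are fewer. It therefore has $m$ cuts below $j$ exactly when $j$ is retired. Otherwise it contains every past cut below $j$.

Thus an update with $(q,\hat r)$ leaves $\alpha_j$ unchanged for $j\le q$. For $j>q$, it multiplies $\alpha_j$ by $\hat r$, unless $j$ becomes retired. In that case, $\alpha_j$ and $\tilde F_j$ both vanish at all successors.

By Definition 2, the quantity $\sum_j\alpha_j(z(h))\tilde F_j(h)$ therefore satisfies (4) with the pair $(\pi(h),q(h))$ in place of the minimum. Backward induction gives

$$U(s_0,\varnothing)=\min_{\pi,\,q(\cdot)}\sum_jd_j\tilde F_j(s_0).$$

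The minimum is attained by the greedy actions and cuts, which define a controller $\hat\pi$.

**Accuracy.** The two parts of Lemma 2 give

$$(1-\varepsilon/2)L(\hat\pi)\le U(s_0,\varnothing)\le L^\star\le L(\hat\pi)\le1.$$

Both $L(\hat\pi)$ and $U(s_0,\varnothing)$ are thus within $\varepsilon/2$ of $L^\star$. Undoing the rounding shows that $\hat\pi$ is $\varepsilon$-optimal and that $1-U(s_0,\varnothing)$ is within $\varepsilon$ of $V^\star$.

**Complexity.** There are $O(K/\delta)$ possible pairs, and hence $(m/\varepsilon)^{O(m)}=2^{O(\kappa)}$ memory states. Each entry of (4) takes time polynomial in $n$, $m$ and $1/\varepsilon$, using rationals of polynomial length.

**Without overlap.** Never retire a level. Take $\delta=\varepsilon/(2T)$, and round $l/u$ down to a power of $1-\delta$, so that (3) still holds. Then $\alpha_j=d_j(1-\delta)^{n_j}$ for integers $0\le n_j\le O(T^2/\varepsilon)$. Use $(n_1,\dots,n_K)$ as the memory, which takes $(T/\varepsilon)^{O(1/\varepsilon)}$ values.

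Part 1 of Lemma 2 is unchanged. In Part 2, each step now loses a factor of at most $1-\delta$, and $(1-\delta)^T\ge1-\varepsilon/2$. The rest of the argument is identical. ∎

### B.3 Results of Section 5

**Theorem 3.** *Proof outline.* We apply Theorem 2 to a recall task, a satisfiability problem and an interactive proof.

*Proof.* **Part 1.** Let $t\ge\max\{8,\log_2(1/\eta)\}$ be an integer, and set $k=\lceil t/\eta\rceil$ and $M=2^t$. Theorem 2 gives $\gamma/4\ge2^{-C_1t}$ for a constant $C_1$. Choose $t=\lfloor\log_2(1/\varepsilon)/C_1\rfloor$, which meets the condition on $t$ when $C'$ is large enough. Then $\varepsilon\le\gamma/4$.

Give all rounds to chance, and use the clauses $\{i\}\times[M]$ for $i\in[k]$. The player must recall a random one of the $k$ symbols, so $\operatorname{val}=1$.

Take an $\varepsilon$-optimal controller and replace *quit* by *continue*. This preserves its memory size and its $\varepsilon$-optimality. By (6), it wins with probability at least $3/4$.

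Its memory on reaching the state that draws the clause determines its answers to all $k$ clauses. By Markov's inequality, at least half of these answers are correct for at least half of the $M^k$ symbol sequences. A fixed answer vector agrees in at least $k/2$ positions with at most $2^kM^{k/2}$ sequences. Therefore $|\mathcal Z|\,2^kM^{k/2}\ge M^k/2$, and

$$\log_2|\mathcal Z|\ge kt/2-k-1\ge kt/4\ge t^2/(4\eta).$$

**Part 2.** Take a 3-SAT formula with $N$ variables and $c=O(N^3)$ distinct clauses. Pad its variables and split them into $k=\lceil\sqrt N\rceil$ blocks of size $k$. Let $M=2^k$. In round $i$, the player assigns block $i$. Each clause of the formula becomes the set of pairs $(i,\sigma)$ such that the assignment $\sigma$ to block $i$ satisfies it.

Then $\operatorname{val}=1$ if the formula is satisfiable, and $\operatorname{val}\le1-1/c$ otherwise. Apply Theorem 2 with $\eta=1/2$. An estimate of $V^\star$ within $\varepsilon=\gamma/(3c)$ decides satisfiability. The construction time and $n$ are $2^{O(\sqrt N)}$, and $\log(1/\varepsilon)=\Theta(\sqrt N)$. Time $(n/\varepsilon)^{o(\log(1/\varepsilon))}$ would therefore be $2^{o(N)}$, contradicting ETH.

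**Hardness in Parts 3 and 4.** We use the following result of Shamir (1992) and Goldwasser and Sipser (1986). Every language in PSPACE has an interactive proof of polynomial length in which the verifier sends only uniformly random bits, and its decision is a polynomial-time function of the input and the transcript. The optimal acceptance probability $p$ is at least $2/3$ on inputs in the language and at most $1/3$ on other inputs.

Fix an input and take $M=2$. The prover's bits are player rounds, and the verifier's bits are chance rounds. Further player rounds assign a value to each gate of a circuit computing the verifier's decision. The clauses enforce every gate, and one more clause requires acceptance. Each literal is identified with a pair $(i,\sigma)$.

The player can satisfy all $c$ clauses if the transcript is accepted, and at best exactly $c-1$ otherwise. Hence $\operatorname{val}=1-(1-p)/c$. By Theorem 2, the values of $V^\star$ in the two cases lie on opposite sides of a computable interval of length $\gamma/(3c)$.

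Taking $\eta=1/2$ proves hardness in Part 3. Taking $\eta=1/k$, with $k\ge2$, gives $\gamma=\Omega(k^{-4})$. This proves Part 4 with $\varepsilon=\gamma/(7c)$.

**Membership in PSPACE.** Traverse the history tree depth first, guessing an action at each history and evaluating (2). The stack holds at most $T+1$ partial vectors of length $K$. Let $R$ be the product of the denominators of all the numbers $P(s'|s,a)$, $l_{s,a}$ and $u_{s,a}$. Every stored entry lies in $[0,1]$ and has a denominator dividing $R^{2T}$, so it has polynomial length.

Lemma 1 then gives the exact value of the guessed policy, which we compare with the threshold. Nondeterministic polynomial space equals PSPACE (Savitch, 1970), which completes the proof. ∎
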